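# Total Conditional Products: Independence Beyond the Semi-Graphoid Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dawid and Studený proved that the conditional independence induced by a conditional product is a semi-graphoid. We strengthen this for *total* products, those defined on all compatible pairs, by showing that they obey a further axiom, the *chain axiom*. We also prove a converse: a graphoid generated by marginal independences and three-variable statements $i\perp j\mid k$ is induced by a total product if and only if it obeys the chain axiom. The proof builds new total products from an algebra of diagrams, and shows that implication for total products is undecidable. For premises of these two kinds in which $k$ always lies between $i$ and $j$ in a fixed order, total products yield exactly the consequences valid for strictly positive discrete distributions. Finally, from four variables on, the chain axiom has instances which follow neither from a linear information inequality nor from iterated self-adhesion of structural semi-graphoids.

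**Key words:** Conditional product, Graphoid, Information inequality, Self-adhesion, Semi-graphoid, Word problem.

## 1 MOTIVATION

A conditional product joins two objects which agree on their common part. Dawid and Studený (1999) axiomatized this operation, and their main result, Proposition 2.1, states that the induced concept of independence is a semi-graphoid. Flori and Fritz (2016) extended the operation to categories, and the semi-graphoid properties have been derived again in several categorical settings (Fritz 2020; Simpson 2024). We ask what else the axioms imply.

If the product may be left undefined at will, they imply nothing else (§2.1). However, the products of discrete distributions and of relations are *total*: they exist for all compatible pairs. We show that totality forces a new axiom (§2.2). We then show that this axiom is exactly what is missing for graphoids generated by marginal statements and statements $i\perp j\mid k$ (§3). Probability distributions cannot prove such a converse, because they obey additional rules, so we construct a new framework for the purpose.

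The strongest general method known to us for obtaining independence rules from gluing is *self-adhesion*, which glues an object to a copy of itself. It was introduced for polymatroids by Matúš (2007), and developed and iterated for abstract independence models by Boege, Bolt and Studený (2024). Self-adhesion uses the existence of an independent gluing. Our axiom also uses its uniqueness. In §4 we exhibit semi-graphoids which violate the new axiom, yet survive every iteration of self-adhesion and obey every probabilistic rule with at most a prescribed number of premises.

## 2 TOTAL CONDITIONAL PRODUCTS

We first recall the axioms and the facts we need about them, and then derive the chain axiom. The index set $N$ is finite, all its subsets are allowed as domains, and juxtaposition of sets denotes union.

### 2.1 AXIOMS AND INDUCED MODELS

Each object $\phi$ has a domain $d(\phi)\subseteq N$ and projections $\phi^E$, $E\subseteq N$, subject to

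**P1–P3** $\quad d(\phi^E)=d(\phi)\cap E,\qquad(\phi^E)^F=\phi^{E\cap F},\qquad\phi^{d(\phi)}=\phi$.

Objects $\phi,\psi$ are *compatible* if $\phi^{d(\psi)}=\psi^{d(\phi)}$. A *conditional product* is an operation $\otimes$, defined on some compatible pairs, with the following properties. In T1, T2, T4 and T5 we assume that $\phi\otimes\psi$ is defined, and in T2–T5 the existence of the other products is part of the assertion.

**T1** $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$.

**T2** $\phi\otimes\psi=\psi\otimes\phi$.

**T3** $\phi\otimes\phi^E=\phi$.

**T4** $(\phi\otimes\psi)^E=\phi\otimes\psi^E$ if $d(\phi)\subseteq E$.

**T5** $\phi\otimes\psi=(\phi\otimes\psi^E)\otimes\psi$ if $d(\phi)\cap d(\psi)\subseteq E$.

**T6** For $E$ as in T5, if the right side of T5 is defined then so is the left.

The product is *total* if it is defined on every compatible pair.

A *statement* $A\perp B\mid C$ consists of three pairwise disjoint sets, and is identified with $B\perp A\mid C$. Its *support* is $ABC$. It is *trivial* if $A$ or $B$ is empty, and *elementary* if both are singletons. It is *marginal*, and written $A\perp B$, if $C$ is empty. A *triple* is a statement $i\perp j\mid k$ on three single indices.

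A *semi-graphoid* is a set of statements which contains the trivial ones and satisfies
$$A\perp BD\mid C\iff A\perp D\mid C\ \text{ and }\ A\perp B\mid CD.\tag{1}$$
These are the usual axioms C0–C4. By (1), a semi-graphoid is determined by its elementary statements. It is a *graphoid* if it also has the *intersection* property: $A\perp B\mid CD$ and $A\perp D\mid BC$ imply $A\perp BD\mid C$.

The *model* induced by $\varphi$ consists of the statements with support in $d(\varphi)$ for which $\varphi^{ABC}=\varphi^{AC}\otimes\varphi^{BC}$. We use the following results of Dawid and Studený (1999, Observations 2.1–2.3 and Proposition 2.1).

- Every induced model is a semi-graphoid.
- Whether a statement holds depends only on the projection onto its support.
- A product of objects with domains $AC$ and $BC$ has these objects as projections, and satisfies $A\perp B\mid C$.

**Observation 2.1** Every semi-graphoid $\mathcal M$ over $N$ is induced by a conditional product, not necessarily total.

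**Proof:** Take as objects the subsets of $N$, with $d(E)=E$ and $E^F=E\cap F$. Put $E\otimes F=EF$ when $(E\setminus F)\perp(F\setminus E)\mid E\cap F$ is in $\mathcal M$, and leave it undefined otherwise. All the required equations are identities between sets. The existence claims in T2 and T3 follow from symmetry and the trivial statements. Those in T4 and T5 are the forward direction of (1), and T6 is the backward direction. The object $N$ induces $\mathcal M$. □

### 2.2 THE CHAIN AXIOM

#### 2.2.1 Chains

For distinct indices $i,j$, the symbol $[ij]$ is a *chain* from $i$ to $j$. If $s$ is a chain from $i$ to $k$, $t$ is a chain from $k$ to $j$, and $i\ne j$, then $(st)$ is a chain from $i$ to $j$. Thus a chain is a bracketed walk in which each bracket has distinct ends. Reading a chain backwards gives its *reverse*.

Let $\Sigma$ be a set of marginal statements and triples. Write $s\sim t$ if $t$ is obtained from $s$ by finitely many replacements of subchains, in either direction, of the forms
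$$((su)v)\leftrightarrow(s(uv))\quad\text{when both sides are chains},\tag{2}$$
$$([ik][kj])\leftrightarrow[ij]\quad\text{when }i\perp j\mid k\text{ is in }\Sigma.\tag{3}$$
Both sides of (2) are chains exactly when the four successive ends of $s,u,v$ are distinct.

A symbol $[ij]$ is *cut* if $\Sigma$ contains some $A\perp B$ with $i\in A$ and $j\in B$. A chain is *null* if it is equivalent to a chain containing a cut symbol. Composition and reversal respect $\sim$. The reverse of a null chain is null, and so is any chain with a null subchain.

We denote by $\overline\Sigma$ the semi-graphoid generated by $\Sigma$ and all statements $a\perp b$ for which $[ab]$ is null.

#### 2.2.2 The Strengthened Theorem

The *chain axiom* is the following condition on a semi-graphoid $\mathcal M$.

**C5** Let $K$ and non-empty sets $A_i$, $i\in I$, be pairwise disjoint. Let $\Sigma$ consist of the statements $i\perp j$ for which $A_i\perp A_j\mid K$ is in $\mathcal M$, and the triples $i\perp j\mid k$ for which $A_i\perp A_j\mid A_kK$ is in $\mathcal M$. If $[ab]$ is null for $\Sigma$, then $A_a\perp A_b\mid K$ is in $\mathcal M$.

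For example, C5 yields
$$a\perp b\mid c,\quad c\perp b\mid d,\quad a\perp d\mid c,\quad a\perp d\quad\Longrightarrow\quad a\perp b,\tag{4}$$
because $[ab]\sim[ac][cb]\sim[ac]([cd][db])\sim([ac][cd])[db]\sim[ad][db]$. For discrete distributions, (4) is known from the classification of four-variable models (Matúš 1999; Studený 2021).

**Proposition 2.1** *Every model induced by a total conditional product is a semi-graphoid satisfying C5. In particular, if it contains a set $\Sigma$ of marginal statements and triples, then it contains $\overline\Sigma$.*

The proof composes two-variable objects by gluing and projecting, an operation discussed by Flori and Fritz (2016).

**Proof:** Let $\varphi$ induce the model. In superscripts and statements we write $i$ for $A_i$, and leave $K$ understood in every domain and conditioning set.

Call $\alpha$ a *coupling* of $i$ and $j$ if it has domain $A_iA_jK$, with $\alpha^i=\varphi^i$ and $\alpha^j=\varphi^j$. For distinct $i,k,j$, a coupling $\alpha$ of $i,k$ and a coupling $\beta$ of $k,j$ are compatible. By totality we can form
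$$\alpha\circ\beta=(\alpha\otimes\beta)^{ij},$$
which is a coupling of $i,j$. Give $[ij]$ the value $\varphi^{ij}$, and evaluate all chains using $\circ$. By the definition of the induced model, (3) preserves values.

To treat (2), let $\alpha,\beta,\gamma$ couple $(i,k),(k,l),(l,j)$, where the four indices are distinct, and put $\tau=\alpha\otimes(\beta\otimes\gamma)$. Then $\tau$ has $\alpha,\beta,\gamma$ as projections, and satisfies $i\perp lj\mid k$ and $k\perp j\mid l$. By (1) it satisfies $i\perp j\mid k$, $i\perp l\mid k$ and $i\perp j\mid kl$. The last statement and $k\perp j\mid l$ give $ik\perp j\mid l$, hence $i\perp j\mid l$. Therefore
$$\alpha\circ(\beta\circ\gamma)=\tau^{ik}\circ\tau^{kj}=\tau^{ij}=\tau^{il}\circ\tau^{lj}=(\alpha\circ\beta)\circ\gamma .$$
So equivalent chains have equal values.

Finally, suppose that $\alpha$ couples $i,k$ and satisfies $i\perp k$, and that $\beta$ couples $k,j$. Then $\alpha\otimes\beta$ satisfies $i\perp k$ and $i\perp j\mid k$, hence $i\perp j$. So $\alpha\circ\beta$ satisfies $i\perp j$. The same holds if instead $\beta$ satisfies $k\perp j$. By induction, the ends of any chain containing a cut symbol are independent in its value. If $[ab]$ is null, then $\varphi^{ab}$ is such a value. □

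## 3 DIAGRAMMATIC FRAMEWORK

We now turn to the converse. Call $\Sigma$ *simple* if it consists of marginal statements, of any size, and of triples no two of which have the same support. We shall show that $\overline\Sigma$ is then induced by a total product.

### 3.1 FORMAL DENSITIES

A *density system* consists of a commutative ring $R$, commuting additive maps $\mathbb E_v:R\to R$ for $v\in N$, and a group $G$ of units of $R$, such that
$$\mathbb E_v1=1,\qquad\mathbb E_v(x\,\mathbb E_vy)=(\mathbb E_vx)(\mathbb E_vy),\qquad\mathbb E_vG\subseteq G.\tag{5}$$
In the standard example, $R$ consists of the real functions on a finite product space, $\mathbb E_v$ averages over coordinate $v$, and $G$ consists of the strictly positive functions. Computing with densities at this level of abstraction is familiar from Shenoy (1994).

Each $\mathbb E_v$ is idempotent. Let $R_S$ be the subring fixed by all $\mathbb E_v$ with $v\notin S$, and let $x^S$ be the result of applying all these maps to $x$. Then
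$$(x^S)^T=x^{S\cap T},\qquad(xy)^S=x\,y^S\quad\text{for }x\in R_S.\tag{6}$$
Taking $y=x^{-1}$ shows that $G\cap R_S$ is closed under inverses.

An object with domain $S$ is a pair $(S,f)$ with $f\in G\cap R_S$. Its projection onto $E$ is $(S\cap E,f^E)$. For compatible $(S,f)$ and $(T,g)$, put $h=f^T=g^S$ and define
$$(S,f)\otimes(T,g)=(ST,\,fg/h).$$

**Lemma 3.1** This is a total conditional product, and its induced models are graphoids.

**Proof:** P1–P3 and T1–T3 are immediate. If $S\cap T\subseteq E$, then replacing $(T,g)$ by its projection onto $E$ changes neither the intersection of the domains nor the projections onto it. This gives T6, and shows that the product with the projected object is $fg^E/h$.

If $S\subseteq E$, then $(fg/h)^E=fg^E/h$ by (6), which is T4. In T5, the object $fg^E/h$ has projection $f^Tg^E/h=g^E$ onto $T$. It is therefore compatible with $g$, and their product is $(fg^E/h)\,g/g^E=fg/h$.

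Suppose $f$ satisfies $A\perp B\mid CD$ and $A\perp D\mid BC$. Then
$$q=f^{ABCD}/f^{BCD}=f^{ACD}/f^{CD}=f^{ABC}/f^{BC}$$
lies in $R_{ACD}\cap R_{ABC}=R_{AC}$. Projecting $f^{ABCD}=qf^{BCD}$ onto $AC$ gives $q=f^{AC}/f^C$. Hence $A\perp BD\mid C$. □

### 3.2 ASSEMBLING A DENSITY

Fix a simple $\Sigma$. Suppose that a density system contains elements $g_{ij}=g_{ji}\in R_{ij}$, for $i\neq j$, with these properties:

**G1** $\mathbb E_ig_{ij}=0$.

**G2** $\mathbb E_k(g_{ik}g_{kj})=g_{ij}$ whenever $i\perp j\mid k$ is in $\Sigma$.

**G3** $g_{ij}=0$ if and only if $[ij]$ is null.

Put $\kappa_{\{i,j\}}=g_{ij}$. Put $\kappa_{\{i,j,k\}}=g_{ik}g_{kj}-g_{ij}$ if $i\perp j\mid k$ is in $\Sigma$; this is unambiguous because $\Sigma$ is simple. Put $\kappa_T=0$ for all other $T$. Define
$$f=\sum_{\mathcal P}\ \prod_{T\in\mathcal P}\kappa_T,\tag{7}$$
where $\mathcal P$ runs over the families of pairwise disjoint subsets of $N$. The empty family contributes $1$.

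Following an idea of Geiger, Paz and Pearl (1991), we also use *parity densities*
$$p_S(x)=1+\tfrac12\prod_{v\in S}x_v,\qquad x\in\{-1,1\}^N,\quad|S|\ge3.$$
The projection $p_S^E$ is $p_S$ if $S\subseteq E$, and $1$ otherwise. So $p_S$ violates $A\perp B\mid C$ exactly when $S\subseteq ABC$ and $S$ meets both $A$ and $B$.

**Lemma 3.2** If G1–G3 hold and $f\in G$, then $\overline\Sigma$ is the intersection of the model of $f$ with the models of those parity densities which satisfy $\Sigma$.

**Proof:** By G1 and G2, $\mathbb E_v\kappa_T=0$ for $v\in T$. Hence $f^S$ is the sum (7) restricted to families of subsets of $S$. In particular $f^\emptyset=f^i=1$ and $f^{ij}=1+g_{ij}$. For a triple $i\perp j\mid k$ in $\Sigma$,
$$f^{ijk}=1+g_{ik}+g_{kj}+g_{ij}+(g_{ik}g_{kj}-g_{ij})=f^{ik}f^{kj},$$
so the triple holds.

Let $A\perp B$ be in $\Sigma$, and let $T\subseteq AB$ meet both $A$ and $B$. We claim that $\kappa_T=0$. For pairs this follows from G3. If $T$ supports a triple $i\perp j\mid k$ of $\Sigma$, then $[ik]$ or $[kj]$ is cut. So $g_{ik}g_{kj}=0$, and $g_{ij}=0$ by G2. This proves the claim, and it follows that $f^{AB}=f^Af^B$. Thus $f$ satisfies $\Sigma$.

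Let $\mathcal M$ be the intersection in the lemma. It is a graphoid by Lemma 3.1, and contains $\overline\Sigma$ by Proposition 2.1. If it is larger, choose an elementary statement $\sigma=(i\perp j\mid K)$ in $\mathcal M\setminus\overline\Sigma$ whose support $S$ is as small as possible.

If $|S|=2$, then $g_{ij}=0$, so $\sigma\in\overline\Sigma$ by G3. Hence $|S|\ge3$. Since $p_S$ violates $\sigma$, it must violate a member of $\Sigma$. There are two cases.

*The member is a triple.* It has support $S$ and differs from $\sigma$. Exchanging $i$ and $j$ if necessary, it is $i\perp k\mid j$, where $K=\{k\}$. Intersection and (1) put $i\perp j$ in $\mathcal M$, hence in $\overline\Sigma$ by minimality. Together with $i\perp k\mid j$ this gives $\sigma\in\overline\Sigma$, a contradiction.

*The member is marginal.* Then $S$ splits into non-empty parts with $S_1\perp S_2$ in $\overline\Sigma$, and we may assume $i\in S_1$. If $j\in S_2$, then $\sigma\in\overline\Sigma$ by (1). So $j\in S_1$. Put $K_1=K\cap S_1$. Both $i\perp S_2\mid K_1$ and $i\perp S_2\mid jK_1$ belong to $\overline\Sigma$. Therefore, in $\overline\Sigma$ and in $\mathcal M$ alike,
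$$\sigma\iff i\perp jS_2\mid K_1\iff i\perp j\mid K_1 .$$
The last statement has smaller support, contradicting minimality. □

### 3.3 AN ALGEBRA OF DIAGRAMS

It remains to find the elements $g_{ij}$. The difficulty is that all densities produced by products and projections must be invertible, whatever relations $\Sigma$ imposes. We arrange this by giving closed loops the value zero. This device is borrowed from the treatment of self-avoiding walks by de Gennes (1972).

A *strand* is a non-null equivalence class of chains, identified with the reversed class. It has two distinct ends. A *diagram* consists of a set of strands, no two of which share an end, and a set $U\subseteq N$ containing none of their ends. We require $U=\emptyset$ if there are no strands, and denote this empty diagram by $1$.

The *degree* of an index in a diagram is $1$ if it is the end of a strand, $2$ if it belongs to $U$, and $0$ otherwise. Occurrences of an index inside a chain do not count.

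To multiply finitely many diagrams, regard all their strands as the edges of one multigraph on $N$, and proceed as follows.

1. If the degrees of some index add up to more than $2$, or if the multigraph has a cycle, the product is $0$. Two parallel edges count as a cycle.
2. Otherwise the edges form vertex-disjoint simple paths. Compose the strands along each path. The vertices of a path are distinct, so by (2) the resulting class does not depend on the bracketing.
3. If some resulting class is null, the product is $0$. Otherwise these classes are the strands of the product. Its set $U$ consists of the indices whose degrees add up to $2$.

This multiplication is commutative, with identity $1$. To prove associativity, we compare $(xy)z$ with the threefold product. If $xy=0$, the threefold product is also $0$: an excess degree or a cycle persists, and if neither occurs, a null path lies within a path which is again null. If $xy\ne0$, the degree sums in the two computations agree. When these sums are at most $2$, one multigraph is obtained from the other by suppressing the interior vertices of the paths formed by $x$ and $y$. This changes neither the existence of a cycle nor the composite classes.

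Let $R$ be the resulting commutative algebra over $\mathbb Q$, with the diagrams as a basis. Let $J$ be the span of the diagrams other than $1$. Each of these has total degree at least $2$, and no diagram has total degree above $2|N|$. So $J$ is an ideal with $J^{|N|+1}=0$, and $G=1+J$ is a group of units.

Define the linear map $\mathbb E_v$ on a diagram as follows. If $v$ has degree $1$, the result is $0$. Otherwise keep all strands, and delete $v$ from $U$ if it is there. These maps commute, fix $1$, and preserve $J$.

If $v$ has degree $0$ in a diagram $y$, then $\mathbb E_v(xy)=(\mathbb E_vx)y$ for every diagram $x$. Indeed, both sides vanish if $v$ has degree $1$ in $x$. Otherwise $v$ lies on no edge, and its presence in $U$ affects nothing else in the multiplication. Since the image of $\mathbb E_v$ is spanned by such diagrams $y$, (5) holds. We have obtained a density system.

**Proposition 3.1** *For every simple $\Sigma$, the set $\overline\Sigma$ is a graphoid induced by a total conditional product. Thus a statement follows from $\Sigma$ for all total conditional products if and only if it belongs to $\overline\Sigma$.*

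**Proof:** Let $g_{ij}=0$ if $[ij]$ is null. Otherwise let $g_{ij}$ be the diagram with the single strand $[ij]$ and $U=\emptyset$. Then G1 and G3 hold. The element $\mathbb E_k(g_{ik}g_{kj})$ is $0$ if $[ik][kj]$ is null, and otherwise is the diagram with this single strand and $U=\emptyset$. So (3) gives G2. Also $f\in1+J$.

By Lemmas 3.1 and 3.2, $\overline\Sigma$ is a finite intersection of graphoids induced by total products. Take as new objects the tuples of objects with a common domain, one from each of these systems, and operate componentwise. This is a total product, and the model of a tuple is the intersection of the models of its components. The last assertion now follows from Proposition 2.1. □

**Consequence 3.1** *A graphoid generated, as a graphoid, by marginal statements and triples is induced by a total conditional product if and only if it satisfies C5.*

**Proof:** Necessity is Proposition 2.1. Conversely, let such a graphoid $\mathcal M$ satisfy C5. Form $\Sigma$ from all its marginal statements and one of its triples on each support which carries any. Then $\Sigma$ is simple and $\overline\Sigma\subseteq\mathcal M$.

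Suppose that $i\perp j\mid k$ was chosen and that $i\perp k\mid j$ also lies in $\mathcal M$. By intersection and (1), $i\perp k$ lies in $\mathcal M$, hence in $\Sigma$. Then (1) puts $i\perp k\mid j$ in $\overline\Sigma$. So the graphoid $\overline\Sigma$ contains all the generators of $\mathcal M$, and equals $\mathcal M$. □

**Example 3.1** Simplicity cannot be dropped from Proposition 3.1. Let $\Sigma$ consist of $a\perp b\mid c$, $a\perp d\mid c$, $a\perp c\mid d$ and $b\perp d$. No replacement creates the symbol $[bd]$ or $[db]$, and $\overline\Sigma$ adds only trivial statements.

Nevertheless $a\perp b$ follows for total products. If $\varphi$ satisfies $\Sigma$, then by T4 the object $\tau=\varphi^{ac}\otimes\varphi^{bcd}$ agrees with $\varphi$ on $abc$, $acd$ and $bcd$. It also satisfies $a\perp b\mid cd$. Together with $a\perp c\mid d$ this gives $a\perp b\mid d$, and then $b\perp d$ gives $a\perp b$.

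Implication is known to be undecidable for relations (Herrmann 1995) and for discrete distributions (Kühne and Yashfe 2022; Li 2023). Each of those results concerns a single framework. In Appendix A we deduce from Proposition 3.1 the corresponding result for the axioms themselves.

**Consequence 3.2** *It is undecidable whether a simple set $\Sigma$ implies a statement $a\perp b$ for all total conditional products. It is also undecidable whether a finite semi-graphoid is induced by a total conditional product.*

## 4 PROBABILISTIC FRAMEWORK

Here we compare total products with distributions on finite sample spaces, and with the methods used to study their models.

### 4.1 ORDERED PREMISES

**Example 4.1** The triples $a\perp b\mid c$, $a\perp c\mid d$, $a\perp d\mid b$ form a simple set with no null chains. By Proposition 3.1 they are the only non-trivial statements in some model induced by a total product. No distribution has this model, because conditional mutual information is non-negative and
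$$I(a;b|c)+I(a;c|d)+I(a;d|b)=I(a;c|b)+I(a;d|c)+I(a;b|d).$$
So this cyclic rule of Studený (1992) fails for total products.

The discrepancy disappears if the premises respect an order. Let $N$ be a set of integers. Call a set of marginal statements and triples *ordered* if, in each triple $i\perp j\mid k$, the index $k$ lies between $i$ and $j$. Every ordered set is simple.

**Proposition 4.1** *If $\Sigma$ is ordered, then $\overline\Sigma$ is the model of a strictly positive discrete distribution. Hence $\Sigma$ has the same consequences for total conditional products, for discrete distributions, and for strictly positive discrete distributions.*

**Proof:** Let $P_v$ consist of a new symbol $e_v$ and the non-null classes of chains which end at $v$ and have an increasing underlying walk. These sets are finite. For $p\in P_i$ and $j>i$, let $p\cdot j$ be the class obtained by appending $[ij]$, with $e_i\cdot j$ the class of $[ij]$.

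Let coordinate $v$ be a vector of signs $(x_p:p\in P_v)$, and put $x_p=0$ for null classes $p$. In the standard density system on this space, define
$$g_{ij}=\varepsilon^{\,j-i}\sum_{p\in P_i}x_p\,x_{p\cdot j}\qquad(i<j,\ \varepsilon>0).$$
G1 is clear. If $[ij]$ is null, all terms vanish. Otherwise the term with $p=e_i$ is a non-zero monomial, distinct from the others. This proves G3.

Let $i\perp j\mid k$ be in $\Sigma$, with $i<k<j$. By (2) and (3), $(p\cdot k)\cdot j=p\cdot j$, and this class is null whenever $p\cdot k$ is. Orthonormality of the signs in coordinate $k$ now gives G2.

For small $\varepsilon$ the function (7) is strictly positive, and it has mean $1$. By Lemma 3.2, $\overline\Sigma$ is a finite intersection of models of strictly positive distributions. Take independent random vectors with these distributions, and join their components index by index. The resulting distribution is strictly positive and induces the intersection. The second assertion follows from Proposition 2.1, since discrete distributions have a total product (Dawid and Studený 1999, Proposition 3.1). □

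### 4.2 INFORMATION AND SELF-ADHESION

For a set function $h$ and a statement $\sigma=(A\perp B\mid C)$, put
$$I_h(\sigma)=h(AC)+h(BC)-h(ABC)-h(C).$$
A *polymatroid* is a monotone submodular function vanishing at $\emptyset$; entropy functions are examples. A semi-graphoid is *structural* if it equals $\{\sigma:I_h(\sigma)=0\}$ for a polymatroid $h$.

Let $\mathfrak f$ be a class of models over finite sets. Its *self-adhesion* (Boege, Bolt and Studený 2024) consists of the models $\mathcal M\in\mathfrak f$, over $N$ say, with the following property. For each $L\subseteq N$, form a copy $N'$ of $N$ by giving new names to the indices outside $L$. Then some member of $\mathfrak f$ over $NN'$ restricts to $\mathcal M$ and to its copy, and contains $(N\setminus L)\perp(N'\setminus L)\mid L$. This operation is monotone in $\mathfrak f$ and can be iterated.

Call $\mathcal M$ a *bounded model* if there are discrete distributions, with entropy functions $H_1,H_2,\dots$, such that
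$$\mathcal M=\{\sigma:\ \sup_m I_{H_m}(\sigma)<\infty\}.$$

**Lemma 4.1** Every bounded model is structural, and belongs to every iterated self-adhesion of the class of structural semi-graphoids.

**Proof:** The polymatroids over $N$ form a polyhedral cone, with generators $h_1,\dots,h_q$ say. Write $H_m=\sum_r\lambda_{mr}h_r$ with $\lambda_{mr}\geq0$. Let $h$ be the sum of those $h_r$ for which $I_{h_r}$ vanishes throughout $\mathcal M$. For every other $r$ the sequence $\lambda_{mr}$ is bounded. Hence $I_h(\sigma)=0$ if and only if $\sigma\in\mathcal M$.

Next, take the conditional product of each distribution with its copy over $L$. The bounded model of this new sequence has the properties required for self-adhesion. So the class of bounded models equals its own self-adhesion, and monotonicity completes the proof. □

For $n\ge2$, take indices $a<1<\dots<n<b$. Let $\Sigma_n$ consist of the $2n$ statements
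$$a\perp b\mid1,\qquad a\perp n,\qquad a\perp(r+1)\mid r,\quad r\perp b\mid(r+1)\quad(1\le r<n).$$
This set is ordered, and $\Sigma_2$ is the list of premises in (4). Let $\mathcal L_n$ be $\Sigma_n$ together with the trivial statements.

**Proposition 4.2** *For each $n\ge2$, $\mathcal L_n$ is a semi-graphoid with the following properties.*

*(i) It violates C5, so no total conditional product induces it.*

*(ii) It obeys every implication with fewer than $2n$ premises which is valid for strictly positive discrete distributions.*

*(iii) It is a bounded model. In particular, it belongs to every iterated self-adhesion of the structural semi-graphoids.*

**Proof:** In no triple $i\perp j\mid k$ of $\Sigma_n$ is $\{i,k\}$ or $\{k,j\}$ one of the pairs $\{a,n\}$, $\{a,b\}$. So every subset of $\Sigma_n\cup\{a\perp b\}$, together with the trivial statements, is closed under (1).

We have $[a,b]\sim[a,1][1,b]$, and for $r<n$,
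$$[a,r][r,b]\sim[a,r]\big([r,r+1][r+1,b]\big)\sim[a,r+1][r+1,b].$$
Thus $[a,b]\sim[a,n][n,b]$ is null, which proves (i).

To find all null symbols we follow the underlying walks, which (2) does not change. A walk $(r,s)$ with $1\le r<s\le n$ admits no replacement. From $(r,b)$ we reach only walks $(r,r+1,\dots,s,b)$. From $(a,s)$ we reach only walks $(a,r,r+1,\dots,s)$, and these contain the step $(a,n)$ only if $s=n$.

The other walks reachable from $(a,b)$ are $(a,r,r+1,\dots,s,b)$ with $1\le r\le s\le n$. This family is entered at $r=s=1$, and each replacement within it changes $r$ or $s$ by one. Reaching $r=s=n$ therefore uses every triple in $\Sigma_n$.

Consequently $\overline{\Sigma_n}=\mathcal L_n\cup\{a\perp b\}$, while for a proper subset $\Gamma$ of $\Sigma_n$ the set $\overline\Gamma$ adds only trivial statements. By Proposition 4.1, every consequence of $\Gamma$ for strictly positive distributions lies in $\mathcal L_n$. This proves (ii).

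Appendix B gives random vectors $X^{(m)}$ for which the information of each member of $\Sigma_n$ is less than $1$, while $I(a;b)=\log m$. By Proposition 4.1 some random vector $Y$ has model $\overline{\Sigma_n}$. Join to $X^{(m)}$, index by index, $m$ copies of $Y$, all independent of each other and of $X^{(m)}$. Information is additive under this operation, so the bounded model of the resulting sequence is exactly $\mathcal L_n$. Lemma 4.1 completes (iii). □

**Consequence 4.1** *For $n\ge 2$ the implication from $\Sigma_n$ to $a\perp b$ holds for all total conditional products. Yet there is no non-decreasing real function $F$ such that all discrete distributions satisfy*
$$I(a;b)\le F\Big(\sum_{\sigma\in\Sigma_n}I(\sigma)\Big).$$

Kenig and Suciu (2022), building on Kaced and Romashchenko (2013), found a probabilistic implication which admits no linear bound of this kind. For stability estimates under other hypotheses, see Matveev and Romashchenko (2026) and Csirmaz (2026). Here every bound $F$ fails, although the implication follows from the product axioms and totality alone. Proposition 4.2 also sharpens the theorem of Studený (1992) that probabilistic models have no finite characterization by implications: this remains true when one also imposes, as separate tests, all iterated self-adhesions of the structural semi-graphoids.

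## 5 CONCLUSION

The semi-graphoid axioms describe partial conditional products exactly. Total products also obey the chain axiom, and this is the only further restriction on graphoids generated by marginal statements and triples. Example 4.1 and Proposition 4.2 show that, already for four variables, neither the models of total products nor the structural semi-graphoids include the other class.

By Consequence 3.2, the models of total products have no decidable description in general. We leave the following questions open.

1. Which further rules are needed for triples when intersection fails, as in Example 3.1?
2. Can the diagram construction be extended to premises with larger conditioning sets?
3. Is $\mathcal L_2$ the set of statements on which $I_h$ vanishes, for some limit $h$ of entropy functions? Our example does not decide this, since its entropies grow much faster than $\log m$.

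## A PROOF OF CONSEQUENCE 3.2

By Post (1947), it is undecidable whether two non-empty words $y,y'$ are equivalent under a given finite set of relations between non-empty words. Add new letters $\#$ and $z$ and the relation $\#y'\#=z$, and put $w=\#y\#$. Until the new relation is first used, a derivation from $w$ only rewrites between the two markers. So $w$ is equivalent to a word containing $z$ if and only if $y$ and $y'$ were equivalent. Let $W$ be the monoid presented by the enlarged system.

We build a directed graph whose arrows have labels in $W$. To *add the triangle* $(i,k,j)$ means to add any missing arrows among $ik$, $kj$, $ij$, and to put $i\perp j\mid k$ in $\Sigma$.

Start with vertices $o,o'$ and a vertex for each letter $x$. Take arrows $oo'$, $o'x$ and $xo$. Label $o'x$ by $x$, and the other arrows by the identity. For a word $x_1\dots x_l$ put
$$\pi(x_1\dots x_l)=o'x_1o\;o'x_2o\;\cdots\;o'x_lo .$$

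To *cap* a directed walk $u_0v_1\dots v_nu_n$, where $n\ge2$, add new vertices $u_1,\dots,u_{n-1}$ and the triangles
$$(v_r,u_r,v_{r+1})\ \ (1\le r<n),\qquad(u_{r-1},v_r,u_r)\ \ (1\le r\le n),\qquad(u_0,u_{r-1},u_r)\ \ (2\le r\le n).$$
For $r<n$, label $v_ru_r$ by the identity, and give $u_rv_{r+1}$ the label of $v_rv_{r+1}$. Label the other new arrows so that, in each triangle $(i,k,j)$, the label of $ij$ is the product of those of $ik$ and $kj$. Then $u_0u_n$ receives the label of the original walk.

A *move* exchanges $ij$ and $ikj$ within a walk, for a triangle $(i,k,j)$. Moves turn a capped walk into $u_0u_n$: insert the new $u_r$, delete the $v_r$, and then delete $u_1,\dots,u_{n-1}$ in turn.

For each relation $\ell=\ell'$, add new vertices $p,q$ and the triangles $(o,p,o')$ and $(o,q,o')$, with identity labels. Cap both $p\,\pi(\ell)\,q$ and $p\,\pi(\ell')\,q$. The two labels assigned to $pq$ agree in $W$. Finally, add new vertices $a,b$ and arrows $ao$, $o'b$ with identity labels, cap $a\,o\,\pi(w)\,o'\,b$, and put $o'\perp z$ in $\Sigma$.

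No two vertices are joined in both directions. The support of a triangle therefore determines its middle vertex, so $\Sigma$ is simple. We claim that $[ab]$ is null exactly when $w$ is equivalent to a word containing $z$.

Suppose $[ab]$ is null. Under (2) and (3) the underlying walk remains directed and keeps the label $w$. It eventually contains the arrow $o'z$. So $w$ is equivalent to a word containing $z$.

Conversely, moves turn $ab$ into $a\,o\,\pi(w)\,o'\,b$, and they simulate each application of a relation $\ell=\ell'$. Indeed, insert $p$ and $q$ in the steps $oo'$ at the two ends of the block $\pi(\ell)$, contract $p\,\pi(\ell)\,q$ to $pq$, expand this to $p\,\pi(\ell')\,q$, and delete $p$ and $q$. So if $w$ is equivalent to a word containing $z$, we reach a walk containing $o'z$.

No arrow enters $a$, so each of these walks, bracketed from the left, is a chain. A move at the start of the walk is an instance of (3). Any other move replaces $s[ij]$ by $(s[ik])[kj]$, or conversely, where $s$ runs from $a$ to $i$. This follows from (2) and (3), because $a,i,k,j$ are distinct. Hence $[ab]$ is null, and the claim is proved.

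If $[ab]$ is null, then $\Sigma$ implies $a\perp b$ by Proposition 2.1. If it is not, the density in the proof of Proposition 3.1 satisfies $\Sigma$ and has $f^{ab}=1+g_{ab}\ne f^af^b$. This proves the first assertion.

A procedure recognizing the models of total products would decide implication, by inspecting the finitely many semi-graphoids over the given index set. This proves the second assertion. □

## B AN EXAMPLE WITH BOUNDED INFORMATION

Logarithms are natural. Fix $m\ge2$. Let $\mathcal F$ be the family of $m$-element subsets of $\{1,\dots,2m-1\}$, let $q=|\mathcal F|$, and let $\Omega$ be a set with $mq$ elements.

Choose $(\beta,\delta)$ uniformly among the pairs in $\mathcal F^2$ with exactly one common element, and call that element $\alpha$. Independently, choose a uniformly random injection $C:\mathcal F\to\Omega$. Put
$$B=C(\beta),\qquad D=\{C(\gamma):|\gamma\cap\delta|=1\}.$$
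Given these choices, choose $A$ uniformly among the $q$-element subsets of $\Omega$ with
$$A\cap C(\mathcal F)=\{C(\gamma):\alpha\in\gamma\}.$$
Such subsets exist because $|\Omega\setminus C(\mathcal F)|\ge q$.

The sets $\gamma\in\mathcal F$ meeting $\delta$ in one element are obtained by adding an element of $\delta$ to its complement. Thus $|D|=m$. Only one of these sets, namely $\beta$, contains $\alpha$. Thus $A\cap D=\{B\}$.

Given $(C,\delta)$, the point $B$ is uniform on $D$. Therefore
$$I(C;B\mid D)=0.$$

Given $C$, the set $A$ depends on $(\beta,\delta)$ only through $\alpha$. Also $\alpha$ is uniform on $2m-1$ elements, and uniform on $m$ elements given either $\beta$ or $\delta$. By data processing,
$$I(A;B\mid C)\le I(\alpha;\beta)<\log2,\qquad I(A;D\mid C)\le I(\alpha;\delta)<\log2 .$$

The construction is invariant under permutations of $\Omega$. Hence $(A,D)$ is uniform on the pairs consisting of a $q$-set and an $m$-set with exactly one common element. So $I(A;D)=-\log\rho$, where $\rho$ is the probability that independent uniform sets of these sizes have exactly one common element. Drawing the $m$-set one element at a time gives
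$$\rho=m\cdot\frac q{mq}\prod_{r=1}^{m-1}\Big(1-\frac{q-1}{mq-r}\Big)\ge\Big(1-\frac1m\Big)^{m-1}>e^{-1}.$$
Thus $I(A;D)<1$.

By the same invariance, $(A,B)$ is uniform on the pairs consisting of a $q$-set and one of its elements. Therefore
$$I(A;B)=\log(mq)-\log q=\log m .$$

Define $X^{(m)}$ by $X_a=A$, $X_1=\dots=X_{n-1}=C$, $X_n=D$ and $X_b=B$. Four members of $\Sigma_n$ have the informations $I(A;B\mid C)$, $I(A;D\mid C)$, $I(C;B\mid D)$ and $I(A;D)$, each less than $1$. In every other member the conditioning variable equals one of the other two, so the information is $0$. □
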